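\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bookmark}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cmt}[1]{\bigskip\noindent$\bullet$ \textit{Comment #1:}}

\begin{document}

\title{Lower deviations of convex functions of heavy tailed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a random vector in $\R^n$ with independent coordinates and let $f$ be convex. We bound the deviation of $f(X)$ below its median by a sub-Gaussian term plus the deviation of a linear functional, both determined by $\nabla f$ at typical points. No moments are assumed. If the coordinates are symmetric and $f$ is even, the linear term can be dropped. For power tails of order $q>2$, and gradients in a body invariant under permutations and sign changes, we find the worst case lower deviation up to a factor depending only on $q$.
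\end{abstract}

\tableofcontents

\section{Results}

For $x,y\in\R^n$ put $x\odot y=(x_iy_i)_1^n$. We write $|x|_p$ for the $\ell_p^n$ norm and $|x|=|x|_2$. If $f:\R^n\to\R$ is convex, $\nabla f(x)$ stands for its subgradient of least Euclidean norm at $x$, and as in Fresen \cite{Fr},
\[
Lip_p(f)=\sup_{x\in\R^n}|\nabla f(x)|_p .
\]
For $t>0$ define a norm on $\R^n$ by
\begin{equation}
\|w\|_t=\max\left\{\sum_{i=1}^n\theta_i|w_i|:\ \theta\in[0,1]^n,\ |\theta|\le t\right\}, \label{norm}
\end{equation}
so that $\|w\|_t\le t|w|$. Given a random vector $X$ and an independent copy $X'$, we measure the deviation of the linear functional $\langle a,\cdot\rangle$ by
\[
L_t(a)=\min\left\{s\ge0:\ \PP\{|\langle a,X-X'\rangle|>s\}\le e^{-t^2/2}\right\}.
\]

Suppose that the coordinates of $X$ are independent and that their quantile functions have local Lipschitz constant at most $\min\{s,1-s\}^{-1-1/q}$ at each $s\in(0,1)$, where $q>2$. Fresen \cite[Theorem 2]{Fr} shows that for $2q/(q-2)<p<\infty$ and differentiable $f$, outside an event of probability $Ce^{-t^2/2}$,
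\begin{equation}
|f(X)-\M f(X)|\le C_{p,q}\,t\,Lip_p(f)\left(n^{1/2-1/p}+n^{1/q}e^{t^2/(2q)}\right). \label{fresen}
\end{equation}
The product $n^{1/q}e^{t^2/(2q)}$ is the size that the largest coordinate can reach with this probability. The function $|x|_\infty$ shows that it is needed above the median, and $-|x|_\infty$ shows that it is needed below. The second example is concave, which suggests a question: \emph{how far below its median can heavy tails push a convex function?}

Linear functionals are convex, so the lower tail need not be light. We show that, apart from a sub-Gaussian term, they account for everything. For norms of symmetric variables only the sub-Gaussian term remains.

\subsection{Arbitrary tails}

\begin{theorem}[Convex functions]\label{general}
There is a universal constant $C$ with the following property. Let $X$ be a random vector in $\R^n$ with independent coordinates, each having $0$ as a median. Let $f:\R^n\to\R$ be convex, let $t\ge1$, and let $D\ge 0$ satisfy
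\begin{equation}
\PP\left\{\|X\odot\nabla f(X)\|_t+L_t(\nabla f(X))\le D\right\}\ge\frac34 . \label{typical}
\end{equation}
Then
\begin{equation}
\PP\left\{f(X)<\M f(X)-CD\right\}\le Ce^{-t^2/2}. \label{main}
\end{equation}
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{general}}

\cmt{1} The condition on the medians can always be arranged by a translation. The first term in (\ref{typical}) is at most $t|X\odot\nabla f(X)|$. The variable $|X\odot\nabla f(X)|$ may be as heavy tailed as $|X|_\infty$, but this does no harm, because (\ref{typical}) asks for probability $3/4$ whatever the value of $t$. Rare values of the coordinates enter only through $L_t$. A version with explicit constants is Proposition \ref{explicit}.

\cmt{2} For uniformly bounded coordinates, concentration of convex Lipschitz functions is due to Talagrand \cite{Tal}, and it is known that the lower tail is controlled by the average size of the gradient, see Samson \cite{Sam}. Extensions to unbounded variables include \cite{Ada,BBLM,HT,Pan}. Those known to us that apply to all convex Lipschitz functions either assume tails of exponential type, or involve a quantity whose tail is as heavy as that of $|X|_\infty$. In particular, Huang and Tikhomirov \cite{HT} find optimal dimension dependent bounds for sub-Gaussian coordinates. For power tails, no bound that treats the two sides alike can avoid the tail of $|X|_\infty$.

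\cmt{3} Nothing like (\ref{main}) holds above the median. For $f(x)=|x|_\infty$ and the distribution (\ref{pareto}) below, one can take $D$ of order $n^{1/q}+e^{t^2/(2q)}$. For large $t$ the upper deviation has the order of the product of these two terms.

\cmt{4} We do not claim that (\ref{main}) is optimal for each distribution. For Gaussian vectors, Paouris and Valettas \cite{PV} prove a sub-Gaussian lower tail on the scale of the standard deviation of $f(X)$, which can be smaller than our scale. Their proof rests on Ehrhard's inequality.

\subsection{Symmetric variables}

In the first part of the next theorem the coordinates may themselves be vectors. For $x=(x_i)_1^n\in(\R^d)^n$ and $\theta\in\R^n$ we keep the notation $\theta\odot x=(\theta_ix_i)_1^n$. For a closed set $A\subseteq(\R^d)^n$ containing $0$, let
\[
\rho_A(x)=\min\left\{|\theta|:\ \theta\in[0,2]^n,\ x-\theta\odot x\in A\right\}.
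\]
This is the distance from $x$ to $A$ when each coordinate may only be multiplied by a number in $[-1,1]$, and changes are measured in relative terms.

\begin{theorem}[Even convex functions]\label{even}
Let $X=(X_i)_1^n$, where the $X_i$ are independent symmetric random vectors in $\R^d$. For every non-empty closed convex set $A=-A$ in $(\R^d)^n$,
\begin{equation}
\PP\{X\in A\}\ \E\exp\left(\rho_A(X)^2/36\right)\le2. \label{geometric}
\end{equation}
Now let $d=1$ and let $f:\R^n\to\R$ be convex with $f(-x)=f(x)$. If $t>0$ and $\PP\{\|X\odot\nabla f(X)\|_t\le D\}\ge3/4$, then
\begin{equation}
\PP\left\{f(X)<\M f(X)-5D\right\}\le8e^{-t^2/2}. \label{even median}
\end{equation}
If $v^2=\E|X\odot\nabla f(X)|^2\in(0,\infty)$, then for all $r>0$,
\begin{equation}
\PP\left\{f(X)\le\E f(X)-r\right\}\le2\exp\left(-\frac{r^2}{36v^2}\right). \label{even mean}
\end{equation}
\end{theorem}

\bigskip

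\textbf{Comments for Theorem \ref{even}}

\cmt{1} The proof of (\ref{even mean}) also gives the following. Let $S=\sum_1^nX_i$ be a sum of independent symmetric vectors in a finite dimensional normed space, and let $\Sigma^2=\E\sup_\varphi\sum_1^n\varphi(X_i)^2$, where $\varphi$ runs over the dual unit ball. If $0<\Sigma<\infty$, then for all $r>0$,
\begin{equation}
\PP\left\{\|S\|\le\E\|S\|-r\right\}\le2\exp\left(-\frac{r^2}{36\Sigma^2}\right). \label{vector}
\end{equation}
Thus second moments suffice for a sub-Gaussian lower tail. The lower tail bounds of Klein and Rio \cite{KR} do not need symmetry, but they need bounded summands. Those of Panchenko \cite{Pan} have a random variable in place of $\Sigma^2$.

\cmt{2} Sums of independent non-negative variables with finite variance have sub-Gaussian lower tails (see Maurer \cite{Mau}), the reason being that a large summand cannot decrease the sum. No such monotonicity is assumed here. For a norm that is not unconditional, a large coordinate can cancel part of the contribution of the others.

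\cmt{3} Both symmetry assumptions are needed. Let $X_1$ have the distribution (\ref{pareto}). Then (\ref{even mean}) fails for $f(x)=x_1$. If $X_2=\dots=X_n=1$ and $n$ is large, it also fails for the even function $f(x)=|x_1+(n-1)^{-1/2}\sum_{2}^nx_i|$. Indeed $v^2\le1+\E X_1^2$, while $f(X)-\E f(X)\to X_1$ as $n\to\infty$.

\subsection{Power tails}

Let $K\subset\R^n$ be a convex body that is invariant under permutations and sign changes of the coordinates. When $K$ is the unit ball $B_p^n$ of $\ell_p^n$, the condition that $\nabla f\in K$ everywhere says that $Lip_p(f)\le1$. Given $q$, set
\[
\xi=\left((n/j)^{1/q}\right)_{j=1}^n,\qquad
\Lambda_K(t)=\max_{a\in K}\|a\odot\xi\|_t,\qquad
R_K(t)=e^{t^2/(2q)}\max_{a\in K}|a|_q .
\]

\begin{theorem}\label{power}
Let $2<q<\infty$, let $K$ be as above, and let $X$ have independent coordinates with $\PP\{|X_i|>r\}\le r^{-q}$ for all $r>0$.

\smallskip\noindent(a) If $f$ is convex and $\nabla f\in K$ everywhere, then for all $t\ge1$,
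\[
\PP\left\{f(X)<\M f(X)-C_q\left(\Lambda_K(t)+R_K(t)\right)\right\}\le10e^{-t^2/2}.
\]

\noindent(b) If moreover the $X_i$ are symmetric and $f$ is even, the term $R_K(t)$ can be omitted.

\smallskip\noindent(c) Suppose that the $X_i$ are symmetric with
\begin{equation}
\PP\{|X_i|>r\}=(1+r)^{-q},\qquad r\geq 0. \label{pareto}
\end{equation}
For each $t\ge4$ there is a norm $f$ with $\nabla f\in K$ everywhere and
\[
\PP\left\{f(X)\le\M f(X)-c_q\Lambda_K(t)\right\}>e^{-t^2/2}.
\]
If $f$ is allowed to be either a norm or a linear functional, the same holds with $\Lambda_K(t)+R_K(t)$ in place of $\Lambda_K(t)$.

\smallskip\noindent(d) Let $K=B_p^n$ with $2\le p\le\infty$. Then $R_K(t)=n^{\max\{0,1/q-1/p\}}e^{t^2/(2q)}$. For $1\le t\le\sqrt n$, up to factors depending only on $p$ and $q$,
\[
\Lambda_K(t)\approx
\begin{cases}
t\,n^{1/2-1/p} & \text{if } p>2q/(q-2),\\[2pt]
t\left(n\log(en/t^2)\right)^{1/q} & \text{if } p=2q/(q-2),\\[2pt]
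t^{2(1-1/p-1/q)}\,n^{1/q} & \text{if } p<2q/(q-2).
\end{cases}
\]
For $t>\sqrt n$ we have $\Lambda_K(t)=\Lambda_K(\sqrt n)$.
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{power}}

\cmt{1} Take $p=2$ and solve for $t$. For convex $f$ with $Lip_2(f)\le1$ and all $\lambda>0$, we get
\begin{equation}
\PP\left\{f(X)<\M f(X)-\lambda n^{1/q}\right\}\le C_q\exp\left(-c_q\lambda^{2q/(q-2)}\right)+\frac{C_q}{n\lambda^{q}}. \label{euclid}
\end{equation}
In the setting of (b) the last term is absent. For comparison, under (\ref{pareto}) Barthe, Cattiaux and Roberto \cite[Example 5.3]{BCR} bound both tails of an arbitrary $1$-Lipschitz function by $C_q(\lambda^{-1}\log\lambda)^q$ for large $\lambda$. Feng \cite{Feng} shows that for one-sided Pareto variables the largest variance of such a function has order $n^{2/q}$. Without convexity no bound better than $c_q\lambda^{-q}$ is possible. So convexity gains a factor of $n$ in the polynomial term, and what is left on the scale $n^{1/q}$ decays faster than a Gaussian tail.

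\cmt{2} The hypothesis of (\ref{fresen}) implies $\PP\{|X_i-\M X_i|>r\}\le2(q/r)^q$, so Theorem \ref{power} applies after centering and scaling. For the lower tail of a convex function, it keeps the first term of (\ref{fresen}) and replaces the factor $tn^{1/q}$ in the second by $n^{\max\{0,1/q-1/p\}}$. This equals $1$ when $p\le q$.

\cmt{3} Part (d) gives a meaning to the threshold $p=2q/(q-2)$ of \cite{Fr}. Above it, the worst lower tail of a norm under (\ref{pareto}) is of Gaussian type. For $2\le p<2q/(q-2)$ it is of type $\exp(-\lambda^\gamma)$ on the scale $n^{1/q}$, where
\[
\frac1p+\frac1q+\frac1\gamma=1,
\]
so that $\gamma>2$. Both statements refer to the range $4\le t\le\sqrt n$.

\bigskip

\underline{Notation and conventions}

$\M$ is any median. The letters $C,c$ stand for positive universal constants whose values can change from line to line, and $C_q,c_q$ for positive constants depending only on $q$. The non-increasing rearrangement of $(|x_i|)_1^n$ is $(x_j^*)_1^n$, and $\one_I\in\{0,1\}^n$ is the indicator vector of $I\subseteq\{1,\dots,n\}$. A random sign vector is uniformly distributed on $\{-1,1\}^n$. On a product space, $\E_i$ is integration over the $i$th variable alone.

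\section{Proofs}

\subsection{Outline of the method}

Let $B$ be a set of probability at least $1/4$ on which $f$ is at least its median and $\nabla f$ is well behaved. Form $Y$ from $X$ by replacing a random half of the coordinates with those of an independent copy $X'$. Talagrand's inequality on the discrete cube shows that $f(Y)$ is unlikely to lie below a given level while $f(X)$ exceeds that level by $\|\nabla f(X)\odot(X-X')\|_t$. This use of the cube spanned by two samples is borrowed from Panchenko \cite{Pan}.

We then change the measure so that $X\in B$ always, while $Y$ keeps its distribution. Reverse hypercontractivity shows that an event of probability $\delta$ now has probability at most $C\sqrt\delta$. That is enough for the sub-Gaussian term, but it would halve the exponent of a power tail. The main observation is that under the new measure each coordinate of $X'$ has conditional density at most $2$. As a result the heavy tailed term is changed only by constant factors.

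For Theorem \ref{even} we move from a typical point towards $A$ by changing a few coordinates, as in Talagrand's inequality. The new values form a vector $z$ over which we have no control. By symmetry we can equally well arrive with $-z$, and by convexity we can average the two.

\subsection{Small lemmas}

The norm $\|w\|_t$ is invariant under permutations and non-decreasing in each $|w_i|$. The following facts are immediate from (\ref{norm}) and will be used without mention:
\begin{gather*}
\|w\|_t\le\min\{|w|_1,t|w|\},\qquad \|w\|_{\lambda t}\le\lambda\|w\|_t\ \text{ if }\lambda\ge1,\\
\|w\|_t\ge|w|_\infty\ \text{ if }t\ge1,\qquad \|w\|_t=t|w|\ \text{ if }t|w|_\infty\le|w| .
\end{gather*}
The first lemma uses a standard splitting device from the comparison theory of random series, see \cite{KW}.

\begin{lemma}\label{coin}
Let $W=(W_i)_1^n$ have independent non-negative coordinates. Let $V=(V_i)_1^n$ be non-negative and adapted to a filtration $(\mathcal F_i)_0^n$, with
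\[
\PP\{V_i>r\mid\mathcal F_{i-1}\}\le2\,\PP\{W_i>r\}
\]
for all $i$ and all $r\ge0$. Then $\PP\{\|V\|_t>2s\}\le2\,\PP\{\|W\|_t>s\}$ for all $s\ge0$ and $t>0$.
\end{lemma}

\begin{proof}
Let $\eta$ be uniform on $\{0,1\}^n$, and take $\eta$, $W$ and $\mathcal F_n$ independent. Put
\[
H_i=(\eta_1V_1,\dots,\eta_iV_i,W_{i+1},\dots,W_n).
\]
Given $\mathcal F_{i-1}$, $(\eta_j)_{j<i}$ and $(W_j)_{j>i}$, the variable $\eta_iV_i$ is stochastically smaller than $W_i$. By monotonicity of the norm, $\PP\{\|H_i\|_t>s\}\le\PP\{\|H_{i-1}\|_t>s\}$. Hence $\PP\{\|\eta\odot V\|_t>s\}\le\PP\{\|W\|_t>s\}$. The vector $V-\eta\odot V$ has the same distribution as $\eta\odot V$, and the triangle inequality finishes the proof.
\end{proof}

The second lemma is a case of reverse hypercontractivity, which is due to Borell \cite{Bor} on the discrete cube and to Mossel, Oleszkiewicz and Sen \cite{MOS} on general product spaces. The exponents that we need allow a short proof.

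\begin{lemma}\label{reverse}
On a product of $n$ probability spaces let $T=\prod_{i=1}^n\frac12(\mathrm{Id}+\E_i)$. For every bounded measurable $g\ge0$ with $\E g>0$,
\[
\E\frac1{Tg}\le\left(\E\sqrt g\right)^{-2}.
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $\inf g>0$. Let $n=1$ and normalize so that $\E g=1$. Then $Tg=(1+g)/2$, and
\[
\frac{g+5}2-\frac2{1+g}-2\sqrt g=\frac{(\sqrt g-1)^4}{2(1+g)}\ge0 .
\]
Thus $\E(1/Tg)+2\E\sqrt g\le3$, and the arithmetic-geometric mean inequality gives $\E(1/Tg)\,(\E\sqrt g)^2\le1$.

For the induction step, let $T'$ and $\E'$ refer to the first $n-1$ variables. Put $F=\sqrt{T'g}$ and $\Psi(F)=(\E'F^{-2})^{-1/2}$. The reverse Minkowski inequality gives $\Psi(\E_nF)\ge\E_n\Psi(F)$, and the induction hypothesis gives $\Psi(F)\ge\E'\sqrt g$. Using the case $n=1$ in the last variable,
\[
\E\frac1{Tg}\le\E'(\E_nF)^{-2}=\Psi(\E_nF)^{-2}\le\left(\E\sqrt g\right)^{-2}.
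\]
\end{proof}

\subsection{Tools from \cite{Tal}, \cite{MS} and \cite{LT}}

For a point $x$ and a non-empty subset $A$ of a product of $n$ spaces, Talagrand's convex distance is
\[
d_T(x,A)=\min\left\{|\theta|:\ \theta\in\mathrm{conv}\left\{\one_{\{i:\,x_i\ne y_i\}}:y\in A\right\}\right\}.
\]
We use it only for subsets of $\{-1,1\}^n$ and closed subsets of $(\R^d)^n$, where it is a Borel function of $x$.

\begin{proposition}\label{talagrand}(Talagrand \cite[Theorem 4.1.1]{Tal})
If $X$ has independent coordinates, then $\PP\{X\in A\}\,\E\exp(d_T(X,A)^2/4)\le1$.
\end{proposition}

By duality, $\|w\|_t=\inf\{|w'|_1+t|w''|:w=w'+w''\}$. This is the form in which the norm appears in \cite{MS}.

\begin{proposition}\label{montgomery}(Montgomery-Smith \cite{MS})
There is a universal $C_0\ge1$ such that for a random sign vector $\eps$, all $w\in\R^n$ and all $\tau>0$,
\[
\PP\left\{\langle\eps,w\rangle\ge C_0^{-1}\|w\|_\tau\right\}\ge C_0^{-1}e^{-C_0\tau^2}.
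\]
\end{proposition}

\begin{proposition}\label{levy}(L\'evy, Hoffmann-J{\o}rgensen; see \cite[Propositions 2.3 and 6.7]{LT})
Let $S=\sum_1^nZ_i$ be a sum of independent symmetric random vectors in a finite dimensional normed space. For all $r,s\ge0$,
\begin{align*}
\PP\{\max_i\|Z_i\|>s\}&\le2\,\PP\{\|S\|>s\},\\
\PP\{\|S\|>2r+s\}&\le4\,\PP\{\|S\|>r\}^2+\PP\{\max_i\|Z_i\|>s\}.
\end{align*}
\end{proposition}

\subsection{Proof of Theorem \protect\ref{general}}

We begin with a form of the theorem that requires no centering.

\begin{proposition}\label{explicit}
Let $X$ be a random vector in $\R^n$ with independent coordinates, and let $f:\R^n\to\R$ be convex. Let $t>0$, $m\in\R$ and $u,s,\delta\ge0$. Suppose that $B$ is a Borel set with $\beta=\PP\{X\in B\}>0$, and that for every $x\in B$,
\[
f(x)\ge m,\qquad\|\nabla f(x)\odot x\|_t\le u,\qquad\PP\{\|\nabla f(x)\odot X\|_t>s\}\le\delta .
\]
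Then
\[
\PP\{f(X)<m-u-2s\}\le\beta^{-1}e^{-t^2/8}+2\delta .
\]
\end{proposition}

\begin{proof}
Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be the distribution of $X$, and put $m'=m-u-2s$. Take $U,V$ with distribution $\mu$ and random sign vectors $\eps,\eps'$, all four independent. For $\sigma\in\{-1,1\}^n$ let $\omega(\sigma)$ have $i$th coordinate $U_i$ if $\sigma_i=1$ and $V_i$ otherwise. Set
\[
X=\omega(\eps),\qquad X'=\omega(-\eps),\qquad Y=\omega(\eps'),\qquad I=\{i:\eps_i\ne\eps_i'\}.
\]
Then $X$, $X'$ and $I$ are independent, $X$ and $X'$ have distribution $\mu$, and $I$ is a uniformly distributed subset of $\{1,\dots,n\}$. The vector $Y$ agrees with $X'$ on $I$ and with $X$ off $I$, and it too has distribution $\mu$.

\medskip\noindent\textit{Step 1: the discrete cube.} Consider the event
\[
\mathcal E=\left\{f(Y)<m',\ \ f(X)\ge m'+\|\nabla f(X)\odot(X-X')\|_t\right\}.
\]
We claim that $\PP(\mathcal E)\le e^{-t^2/4}$. Condition on $U$ and $V$, and let $S=\{\sigma:f(\omega(\sigma))<m'\}$, which we may assume is non-empty. For each $\sigma$,
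\[
\omega(\sigma)=X-\one_{\{i:\,\sigma_i\ne\eps_i\}}\odot(X-X').
\]
Suppose that $d_T(\eps,S)\le t$. Taking a convex combination over $\sigma\in S$, we find $\theta\in[0,1]^n$ with $|\theta|\le t$ and $f(X-\theta\odot(X-X'))<m'$. The subgradient inequality at $X$ then gives
\[
f(X)<m'+\langle\nabla f(X),\theta\odot(X-X')\rangle\le m'+\|\nabla f(X)\odot(X-X')\|_t .
\]
So on $\mathcal E$ we have both $\eps'\in S$ and $d_T(\eps,S)>t$. These two events are conditionally independent, and the claim follows from Proposition \ref{talagrand} and Markov's inequality.

\medskip\noindent\textit{Step 2: change of measure.} Let $h=T1_B$, with $T$ the operator of Lemma \ref{reverse} on $(\R^n,\mu)$. Then $2^{-n}\beta\le h\le1$ everywhere. Given $Y$, the coordinates of $X$ are independent, and $X_i$ is equally likely to be $Y_i$ or a fresh sample from $\mu_i$. Hence $\PP\{X\in B\mid Y\}=h(Y)$, and
\[
d\QQ=\frac{1_B(X)}{h(Y)}\,d\PP
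\]
defines a probability measure. Under $\QQ$ the vector $Y$ has distribution $\mu$, and $X\in B$ almost surely. By Lemma \ref{reverse}, $\E(d\QQ/d\PP)^2=\E(1/h(Y))\le\beta^{-2}$. By the Cauchy-Schwarz inequality and Step 1,
\begin{equation}
\QQ(\mathcal E)\le\beta^{-1}e^{-t^2/8}. \label{step2}
\end{equation}

\noindent\textit{Step 3: the distribution of $X'$ under $\QQ$.} For each $i$ we can write $h=\frac12(\tilde h+\E_i\tilde h)$ with $\tilde h\ge0$. Since $\E_ih=\E_i\tilde h$, this shows that $h\ge\frac12\E_ih$. By Jensen's inequality,
\begin{equation}
\frac1h\le\frac2{\E_ih}\le2\,\E_i\frac1h\qquad\text{everywhere.} \label{harnack}
\end{equation}
Under $\QQ$, condition on $I$ and on $X=x\in B$. The density of $X'$ with respect to $\mu$ is then proportional to $g(x')=1/h(y)$, where $y$ agrees with $x'$ on $I$ and with $x$ off $I$. We have $g\le2\E_ig$ for every $i$. For $i\in I$ this is (\ref{harnack}), and for $i\notin I$ the function $g$ does not depend on $x_i'$.

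Put $g_i=\E_{i+1}\cdots\E_ng$. Integrating the last inequality gives $g_i\le2g_{i-1}$. So the conditional density of $X_i'$ given $X_1',\dots,X_{i-1}'$, which is $g_i/g_{i-1}$ with respect to $\mu_i$, is at most $2$. We may therefore apply Lemma \ref{coin} to the absolute values of the coordinates of $\nabla f(x)\odot X'$, comparing them with the same variables under $\mu$. After averaging over $x$ and $I$,
\begin{equation}
\QQ\{\|\nabla f(X)\odot X'\|_t>2s\}\le2\delta . \label{step3}
\end{equation}

\noindent\textit{Step 4: conclusion.} If $X\in B$ and $\|\nabla f(X)\odot X'\|_t\le2s$, then
\[
m'+\|\nabla f(X)\odot(X-X')\|_t\le m'+u+2s=m\le f(X).
\]
If in addition $f(Y)<m'$, then $\mathcal E$ occurs. By (\ref{step2}) and (\ref{step3}),
\[
\mu\{f<m'\}=\QQ\{f(Y)<m'\}\le\beta^{-1}e^{-t^2/8}+2\delta .
\]
\end{proof}

To deduce Theorem \ref{general}, we show that under its assumptions, for every $a\in\R^n$,
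\begin{equation}
\PP\{\|a\odot X\|_t>CL_t(a)\}\le Ce^{-t^2/2}. \label{linear}
\end{equation}
Let $L=L_t(a)$ and $W=a\odot(X-X')$, where $X'$ is an independent copy of $X$. The coordinates of $W$ are independent and symmetric, so $\sum_iW_i$ has the distribution of $\langle\eps,W\rangle$ for an independent random sign vector $\eps$. Apply Proposition \ref{montgomery} conditionally on $W$, with $\tau=t/(2\sqrt{C_0})$:
\[
e^{-t^2/2}\ge\PP\{\langle\eps,W\rangle>L\}\ge C_0^{-1}e^{-t^2/4}\,\PP\{\|W\|_\tau>C_0L\}.
\]
Since $\|W\|_t\le2\sqrt{C_0}\|W\|_\tau$, we get $\PP\{\|W\|_t>C_1L\}\le C_0e^{-t^2/4}$ with $C_1=2C_0^{3/2}$. The first inequality of Proposition \ref{levy}, on the real line, gives $\PP\{|W|_\infty>L\}\le2e^{-t^2/2}$. The second, applied to the vectors $W_ie_i$ in $(\R^n,\|\cdot\|_t)$, gives
\[
\PP\{\|W\|_t>(2C_1+1)L\}\le(4C_0^2+2)e^{-t^2/2}.
\]
Because $0$ is a median of $X_i'$, we have $\PP\{|X_i|>r\}\le2\PP\{|X_i-X_i'|>r\}$ for $r\ge0$. Now (\ref{linear}) follows from Lemma \ref{coin}.

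Finally, let $B$ be the set of $x$ with $f(x)\ge\M f(X)$ and $\|x\odot\nabla f(x)\|_t+L_t(\nabla f(x))\le D$. It is a Borel set, since $\nabla f$ is Borel and $L_t$ is lower semicontinuous. By (\ref{typical}) it has probability at least $1/4$. By (\ref{linear}), Proposition \ref{explicit} applies with $2t$ in place of $t$ and with
\[
m=\M f(X),\qquad u=2D,\qquad s=2CD,\qquad\delta=Ce^{-t^2/2}.
\]
This proves (\ref{main}).

\subsection{Proof of Theorem \protect\ref{even}}

We may assume that $\delta=\PP\{X\in A\}>0$. Let $\eps$ be a random sign vector independent of $X$, so that $\eps\odot X$ has the distribution of $X$. Define
\[
A'=\left\{y\in(\R^d)^n:\ \PP\{\eps\odot y\in A\}\ge\delta/2\right\}.
\]
This set is closed, and $\PP\{X\in A'\}\ge\delta/2$ by Fubini's theorem.

Fix $x\in(\R^d)^n$ and $y\in A'$. Let $I=\{i:x_i\ne y_i\}$, and let $\bar x=x-\one_I\odot x$ be the part that $x$ and $y$ have in common. By fixing the signs on $I$ in the most favourable way, we obtain a vector $z$ for which the set
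\[
S=\{\sigma\in\{-1,1\}^n:\ \sigma\odot\bar x+z\in A\}
\]
has probability at least $\delta/2$. The set $-S$ has the same probability. Since $A=-A$, every $\sigma\in-S$ satisfies $\sigma\odot\bar x-z\in A$.

For any two sign vectors, $\sigma=\eps-2\,\one_{\{i:\,\sigma_i\ne\eps_i\}}\odot\eps$. By convexity of $A$, for each value of $\eps$ there are therefore $\theta^+,\theta^-\in[0,1]^n$ with
\[
|\theta^\pm|=d_T(\eps,\pm S),\qquad\eps\odot\bar x-2\theta^\pm\odot\eps\odot\bar x\pm z\in A .
\]
The midpoint of these two points is in $A$ and does not involve $z$. It equals $\eps\odot x-\theta\odot\eps\odot x$, where
\begin{equation}
\theta=\one_I+\one_{I^c}\odot(\theta^++\theta^-)\in[0,2]^n. \label{theta}
\end{equation}

Now choose finitely many points $y^l\in A'$ and convex weights $\lambda_l$ so that the corresponding sets $I_l$ satisfy $|\sum_l\lambda_l\one_{I_l}|=d_T(x,A')$. These choices, and the corresponding sets $S_l$, depend on $x$ but not on $\eps$. Average the vectors (\ref{theta}) with the weights $\lambda_l$. Using convexity of $A$ again,
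\[
\rho_A(\eps\odot x)\le d_T(x,A')+\sum_l\lambda_l\,d_T(\eps,S_l)+\sum_l\lambda_l\,d_T(\eps,-S_l).
\]
The weights on the right add up to $3$. Divide by $3$, apply the convex function $r\mapsto e^{r^2/4}$, and use Proposition \ref{talagrand} for the sets $\pm S_l$:
\[
\E\exp\left(\rho_A(\eps\odot x)^2/36\right)\le\frac13\exp\left(d_T(x,A')^2/4\right)+\frac23\cdot\frac2\delta .
\]
The function $\rho_A$ is lower semicontinuous, so we may integrate over $x$ with respect to the distribution of $X$. By Proposition \ref{talagrand} for $A'$, the right side integrates to at most $2/\delta$. This proves (\ref{geometric}).

Let $d=1$, let $f$ be even and convex, and take $A=\{f\le m\}$, where $m$ is such that $\PP\{X\in A\}>0$. If $\theta$ attains $\rho_A(x)$, the subgradient inequality gives
\begin{equation}
f(x)\le m+\langle\theta,x\odot\nabla f(x)\rangle . \label{subgradient}
\end{equation}
When $\rho_A(x)\le5t$, the vector $\theta/5$ is admissible in (\ref{norm}), so $f(x)\le m+5\|x\odot\nabla f(x)\|_t$. Suppose that $m<\M f(X)-5D$. Then $\rho_A(X)>5t$ whenever $f(X)\ge\M f(X)$ and $\|X\odot\nabla f(X)\|_t\le D$, which happens with probability at least $1/4$. By (\ref{geometric}), $\PP\{f(X)\le m\}\le8e^{-25t^2/36}$. Letting $m$ increase to $\M f(X)-5D$ gives (\ref{even median}).

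If $v<\infty$ then $f(X)$ is integrable, because $f(0)\le f(x)\le f(0)+\langle x,\nabla f(x)\rangle$. By (\ref{subgradient}), the Cauchy-Schwarz inequality, Jensen's inequality and (\ref{geometric}),
\[
\E f(X)-m\le v\left(\E\rho_A(X)^2\right)^{1/2}\le6v\left(\log\frac2{\PP\{f(X)\le m\}}\right)^{1/2}.
\]
Taking $m=\E f(X)-r$ gives (\ref{even mean}). For (\ref{vector}), take $f(x)=\|\sum_ix_i\|$ on $(\R^d)^n$. If $\varphi$ is a norming functional of $\sum_ix_i$, then $f(x)\le m+\sum_i\theta_i\varphi(x_i)$ takes the place of (\ref{subgradient}), and the last display holds with $\Sigma$ in place of $v$.

\subsection{Proof of Theorem \protect\ref{power}}

\textit{Parts (a) and (b).} For $1\le j\le n$,
\[
\PP\left\{X_j^*>(5e)^{1/q}\xi_j\right\}\le\binom nj\left(\frac j{5en}\right)^j\le5^{-j}.
\]
So the set $B_0$ of all $x$ with $x_j^*\le(5e)^{1/q}\xi_j$ for every $j$ has probability at least $3/4$. By the invariance of $K$ under permutations,
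\begin{equation}
\|a\odot x\|_t\le(5e)^{1/q}\Lambda_K(t)\qquad\text{for all }a\in K,\ x\in B_0. \label{order}
\end{equation}
Part (b) now follows from (\ref{even median}).

For (a) we need an estimate of Fuk-Nagaev type, which we prove by the usual truncation. Fix a non-zero $a\in K$ and put
\[
W_i=|a_iX_i|,\qquad R=e^{t^2/(2q)}|a|_q,\qquad b=e^{t^2/(4q)}|a|_q .
\]
Then $\sum_i\PP\{W_i>R\}\le e^{-t^2/2}$ and $\sum_i\PP\{W_i>b\}\le e^{-t^2/4}$. So outside an event of probability $2e^{-t^2/2}$, no $W_i$ exceeds $R$ and at most one exceeds $b$. Let $N=\sum_iW_i^21_{\{W_i\le b\}}$, and note that $\E N\le q|a|^2/(q-2)$. Since $e^y\le1+2y$ on $[0,1]$, we have $\E\exp(N/b^2)\le\exp(2\E N/b^2)$, and hence
\[
\PP\left\{N>2\E N+t^2b^2/2\right\}\le e^{-t^2/2}.
\]
It follows that with probability at least $1-3e^{-t^2/2}$,
\[
\|a\odot X\|_t\le R+t\sqrt N\le R+C_qt|a|+t^2b .
\]
Here $t^2b\le4qR$. If $t|a|_\infty\le|a|$, then $t|a|=\|a\|_t\le\Lambda_K(t)$, because $\xi_j\ge1$. Otherwise $t|a|\le t^2|a|_\infty\le2qR$. Therefore
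\begin{equation}
\PP\left\{\|a\odot X\|_t>C_q\left(\Lambda_K(t)+R_K(t)\right)\right\}\le3e^{-t^2/2}\qquad\text{for all }a\in K. \label{fuk}
\end{equation}
Apply Proposition \ref{explicit} with $2t$ in place of $t$, $m=\M f(X)$ and $B=B_0\cap\{f\ge m\}$. We have $\beta\ge1/4$. By (\ref{order}) and (\ref{fuk}) we can take $u=s=C_q(\Lambda_K(t)+R_K(t))$ and $\delta=3e^{-t^2/2}$. This proves (a).

\medskip\noindent\textit{Part (c).} Let $a\in K$ be non-zero with $a_1\ge\dots\ge a_n\ge0$, and consider the Lorentz norm $f(x)=\sum_ja_jx_j^*$. It is the support function of the convex hull of the signed permutations of $a$, so its subgradients lie in $K$. Put $w=a\odot\xi$. We claim that for all $t\ge1$,
\begin{equation}
\PP\left\{f(X)\le\M f(X)-c_q\|w\|_t\right\}\ge\frac1{16}e^{-t^2}. \label{lorentz}
\end{equation}

The variables $q\log(1+|X_i|)$ are standard exponential. By R\'enyi's representation of their order statistics \cite{Ren}, $f(X)$ has the distribution of
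\[
G(E)=\sum_{j=1}^na_j\left(e^{S_j/q}-1\right),\qquad S_j=\sum_{l=j}^n\frac{E_l}l,
\]
where $E_1,\dots,E_n$ are independent standard exponential variables. Let $k=\min\{n,\lceil t^2\rceil\}$, let $\theta^0$ attain the maximum in the definition of $\|w\|_t$, and set
\[
\theta_l=0\ \ (l\le k/2),\qquad\theta_l=\tfrac12\ \ (k/2<l\le k),\qquad\theta_l=\tfrac12\theta_l^0\ \ (l>k).
\]
The averages $\bar w_l=l^{-1}\sum_{j\le l}w_j$ are non-increasing and $\bar w_l\ge w_l$, so
\begin{equation}
\sum_l\theta_l\bar w_l\ge\frac k4\bar w_k+\frac12\sum_{l>k}\theta_l^0w_l\ge\frac14\|w\|_t . \label{gain}
\end{equation}
Also $|\theta|^2\le(k+t^2)/4\le3t^2/4$. Finally $\sum_l\theta_l/l\le1$. Indeed the indices $l\le k$ contribute at most $1/2$, and if $k<n$ the others contribute at most $t/(2\sqrt k)\le1/2$ by the Cauchy-Schwarz inequality.

Let $\tilde E_l=(1-\theta_l)E_l$, and define $\tilde S_j$ accordingly. By convexity of the exponential function,
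\begin{equation}
G(E)-G(\tilde E)\ge\frac1q\sum_{1\le j\le l\le n}a_je^{\tilde S_j/q}\,\frac{\theta_lE_l}l . \label{pairs}
\end{equation}
The variable $\tilde S_j$ has mean at least $\log(n/j)-1$ and variance at most $2$. Call the pair $(j,l)$ bad if $\tilde S_j<\log(n/j)-7$ or $E_l<1/16$. By Chebyshev's inequality, each pair is bad with probability at most $1/18+1/16<1/8$. Give the pair $(j,l)$ the weight $w_j\theta_l/l$, so that the total weight is $\sum_l\theta_l\bar w_l$. By Markov's inequality, with probability at least $3/4$ the bad pairs carry at most half of the total weight. Every other pair contributes at least $e^{-7/q}/(16q)$ times its weight to (\ref{pairs}). In view of (\ref{gain}), $G(E)-G(\tilde E)\ge c_q\|w\|_t$ with probability at least $3/4$. Hence
\[
\PP\left\{G(\tilde E)\le\M f(X)-c_q\|w\|_t\right\}\ge\frac14 .
\]
The density of the distribution of $\tilde E$ with respect to that of $E$ has second moment
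\[
\prod_l(1-\theta_l^2)^{-1}\le\exp\left(4|\theta|^2/3\right)\le e^{t^2},
\]
and (\ref{lorentz}) follows from the Cauchy-Schwarz inequality.

Now let $t\ge4$. By the rearrangement inequality $\sum_j\theta_j|a_j|\xi_j\le\sum_j\theta_j^*a_j^*\xi_j$, the maximum defining $\Lambda_K(t)$ is attained at a non-negative non-increasing $a$. Apply (\ref{lorentz}) to this $a$ with $t/2$ in place of $t$. Since $\|w\|_{t/2}\ge\Lambda_K(t)/2$ and $e^{-t^2/4}/16>e^{-t^2/2}$, the first assertion of (c) follows.

For the second, put $r=\frac128^{-1/q}R_K(t)$. If $r\le\Lambda_K(t)$, the same norm will do. Otherwise let $a\in K$ maximize $|a|_q$ and take $f(x)=\langle a,x\rangle$, whose only median is $0$. As $r>\Lambda_K(t)\ge|a|_\infty$,
\[
\sum_i\PP\{|a_iX_i|>r\}\ge\sum_i\left(\frac{|a_i|}{2r}\right)^q=8e^{-t^2/2}.
\]
By symmetry and Proposition \ref{levy},
\[
\PP\{f(X)<-r\}\ge\frac14\PP\left\{\max_i|a_iX_i|>r\right\}\ge\frac14\left(1-\exp\left(-8e^{-t^2/2}\right)\right)>e^{-t^2/2}.
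\]
In this case $r\ge c_q(\Lambda_K(t)+R_K(t))$, so (c) is proved.

\medskip\noindent\textit{Part (d).} The formula for $R_K(t)$ is the usual comparison of $\ell_p^n$ and $\ell_q^n$. For $t\ge\sqrt n$ we have $\|\cdot\|_t=|\cdot|_1$, which gives the last assertion. Let $1\le t\le\sqrt n$, and set
\[
k=\lceil t^2\rceil,\qquad\frac1\kappa=\frac12-\frac1p,\qquad\zeta_j=\min\{\xi_j,\xi_k\}.
\]
We show that
\begin{equation}
t|\zeta|_\kappa\le\Lambda_K(t)\le C_q\,t|\zeta|_\kappa . \label{zeta}
\end{equation}
Let $|a|_p\le1$. The exponent $p'$ conjugate to $p$ satisfies $p'\le2<q$ and $1/p'=1/2+1/\kappa$. By H\"older's inequality,
\[
\|a\odot\xi\|_t\le\Big(\sum_{j\le k}\xi_j^{p'}\Big)^{1/p'}+t|a\odot\zeta|\le C_qk^{1/2+1/\kappa}\xi_k+t|\zeta|_\kappa\le C_q\,t|\zeta|_\kappa .
\]
For the lower bound, take $a_j$ proportional to $\zeta_j^{\kappa/p}$ if $p>2$, and to $1_{\{j\le k\}}$ if $p=2$, normalized so that $|a|_p=1$. Then $w=a\odot\zeta$ satisfies $|w|=|\zeta|_\kappa$. Its $k$ largest coordinates are equal, so $t|w|_\infty\le|w|$. Hence $\|a\odot\xi\|_t\ge\|w\|_t=t|\zeta|_\kappa$, and (\ref{zeta}) holds.

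It remains to evaluate $|\zeta|_\kappa$. We have $|\zeta|_\infty=(n/k)^{1/q}$, and for finite $\kappa$,
\[
|\zeta|_\kappa^\kappa=k(n/k)^{\kappa/q}+\sum_{j=k+1}^n(n/j)^{\kappa/q}.
\]
So $|\zeta|_\kappa$ has order $n^{1/\kappa}$ if $\kappa<q$, order $(n\log(en/k))^{1/q}$ if $\kappa=q$, and order $n^{1/q}k^{1/\kappa-1/q}$ if $\kappa>q$. These are the cases $p>2q/(q-2)$, $p=2q/(q-2)$ and $p<2q/(q-2)$ respectively. Since $t^2\le k\le2t^2$, part (d) follows.

\end{document}
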